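# A SHORT PROOF OF THE MARGIN THEOREM FOR TROPICAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allamigeon, Gaubert, Boïté and Molfessis attach a Shapley operator $T$ to two classes of data. They show that if $\rho(T)<0$, an eigenvector with finite coordinates is the apex of a tropical hyperplane separating the classes with margin $-\rho(T)$, and that this margin is exact when $T$ is built from tropical projections. We derive both assertions from one observation. Once the points of a class are translated just below the apex, the operator of the class gives an upper bound for them, and the projection gives the least one. The argument covers several classes and, for projections, shows that no other hyperplane has a larger margin. For diagonal-free operators with a finite eigenvector, we also replace the spectral proof of their overlap result by a short convexity argument. No result on games or from nonlinear Perron–Frobenius theory is used.

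## 1. Introduction

**Motivation and context.** Tropical support vector machines go back to Gärtner and Jaggi [6], and were applied to phylogenomic data by Tang et al. (2023) [10]. Building on the regression theory of Akian et al. (2023) [1], Allamigeon, Gaubert, Boïté and Molfessis [2] obtained a classifier from an eigenvector of a mean payoff game. Their main result, [2, Proposition 1], identifies its margin with the opposite of the eigenvalue. We know of no proof of this result other than theirs.

The tools used below are classical. Translating a point until it lies just below another is the residuation operation behind the projection formulas of Cohen et al. (2004) [4] and Develin and Sturmfels (2004) [5]. Gaubert and Sergeev (2007) [7] use it to separate tropical cones by means of eigenvectors of compositions of projections. Joswig (2003) [8] describes tropical hulls through sectors and half-spaces.

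**The classification problem.** Let $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ and $d\ge2$. A *point* is a vector of $\mathbb R_{\max}^d$ with at least one finite coordinate. Inequalities, suprema and the addition of a scalar are understood coordinatewise. The *span* of a finite set of points consists of the points obtained from it by adding constants and taking maxima. Distances are measured by Hilbert's seminorm $\|x\|_H=\max x-\min x$. Coordinates equal to $-\infty$ in both of the compared points are ignored.

Fix an *apex* $a\in\mathbb R^d$. A point $x$ lies in *sector* $i$ if $x-a$ is maximal at coordinate $i$. The tropical hyperplane $\mathcal H_a$ is the set of points lying in at least two sectors. Adding a constant to $x$ does not change its sectors, so we work with the representative

$$\hat x:=x-\max(x-a).$$

It satisfies $\hat x\le a$, with equality at $i$ exactly when $x$ lies in sector $i$. In particular, equality holds at some coordinate.

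A *configuration* is a family of disjoint subsets $I^1,\dots,I^n$ of $\{1,\dots,d\}$. Let $\mathcal S^k$ be the union of the sectors indexed by $I^k$. The distance to this region is defined in [2] by

$$d_H(\mathcal S^k,x):=\max(x-a)-\max_{i\in I^k}(x-a)_i=\min_{i\in I^k}(a-\hat x)_i .$$

The hyperplane *separates* sets of points $X^1,\dots,X^n$ *with margin* $\nu$ if every $x\in X^k$ satisfies:

1. $x\in\mathcal S^k$;
2. $d_H(\mathcal S^\ell,x)\ge\nu$ for all $\ell\ne k$.

**Contribution.** Proposition 3 is the main theorem of [2], for arbitrary Shapley operators and including the exactness statement. As in [2], the apex is a finite vector. The whole proof consists of Lemma 1 and a few lines applying it.

The inequality in Lemma 1 is the one that [2] derives from nonexpansiveness, written for $\hat x$. For the lower bound on the margin, we therefore only shorten their computation. The benefit of this form is that exactness becomes the definition of the projection, so the separate approximation argument disappears. It also gives a short proof that, for projections, the margin is optimal among all hyperplanes (Proposition 8). This is announced in [2], where the proof evaluates only the margin of the constructed hyperplane.

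The saving is larger for overlapping classes (Proposition 5). The proof in [2] takes witness points from the proof of [1, Theorem 22], recomputes the operator of the modified data by a case analysis, and relies on the inner radius theorem of [3]. We need none of these three steps. Finally, a one-line identity replaces the norm estimate of [2, Appendix A].

Two boundary cases in the secondary statements of [2] need correcting, as explained in Remarks 6 and 9. We do not discuss the running time of its algorithm.

## 2. Shapley operators as upper bounds

A *Shapley operator* is an order-preserving self-map $F$ of $\mathbb R^d_{\max}$ that commutes with the addition of constants. We write $\mathcal S(F)$ for the set of points $x$ such that $x\le F(x)$. This set is stable under adding real constants and taking maxima. The operator is *diagonal-free* if $F(x)_i$ never depends on $x_i$.

The *tropical projection* associated with a nonempty set of points $X$ is the Shapley operator

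$$P_X(y)_i:=\sup_{x\in X}\Big(x_i+\min_{j:\,x_j>-\infty}(y_j-x_j)\Big).$$

For $y\in X$, the term $x=y$ gives $y\le P_X(y)$, so $X\subset\mathcal S(P_X)$. When $X\subset\mathbb R^d$ is finite, restricting the minimum to $j\ne i$ defines a diagonal-free operator $P_X^{\mathrm{DF}}\ge P_X$.

**Lemma 1.** *Let $F$ be a Shapley operator and $a\in\mathbb R^d$. Then $\hat v\le F(a)$ for all $v\in\mathcal S(F)$. If $F=P_X$, then $F(a)=\sup_{x\in X}\hat x$.*

*Proof.* Since $\hat v\in\mathcal S(F)$ and $\hat v\le a$, we have $\hat v\le F(\hat v)\le F(a)$. The second assertion is the definition of $P_X(a)$. $\square$

The *spectral radius* $\rho(T)$ of a Shapley operator $T$ is the supremum of the $\mu\in\mathbb R_{\max}$ such that $T(u)=\mu+u$ for some point $u$. Throughout, an *eigenpair* $(a,\lambda)$ of $T$ means

$$T(a)=\lambda+a\qquad\text{with } a\in\mathbb R^d .$$

The main theorem takes such a pair as given, so its proof does not need the next lemma. We include these two standard facts to make the case of finite real data self-contained.

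**Lemma 2.** *(i) Every eigenpair $(a,\lambda)$ of a Shapley operator $T$ has $\lambda=\rho(T)$.*

*(ii) Let $X^1,\dots,X^n\subset\mathbb R^d$ be finite and nonempty, with $n\ge2$, and let $T^k$ be $P_{X^k}$ or $P^{\mathrm{DF}}_{X^k}$. The coordinatewise second largest of $T^1,\dots,T^n$ has an eigenpair.*

*Proof.* Part (i) is the usual comparison of eigenvalues, cf. [7, Proposition 9]. If $T(u)=\mu+u$ with $\mu$ real, Lemma 1 applied to $T-\mu$ gives $\hat u\le\lambda-\mu+a$. At a coordinate where $\hat u$ equals $a$, this reads $\mu\le\lambda$. Part (ii) is proved in Appendix A. $\square$

## 3. Binary classification

**3.1. Hard margin.** Let $T^+$ and $T^-$ be Shapley operators describing the classes $\mathcal V^\pm:=\mathcal S(T^\pm)$, and let $T:=\min(T^+,T^-)$. Given an eigenpair $(a,\lambda)$ of $T$, so that $\lambda=\rho(T)$, set

$$I^\pm:=\{i:\ T^\pm(a)_i>\lambda+a_i\}.$$

These sets are disjoint, since at each coordinate one of the two operators attains the minimum.

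**Proposition 3** ([2, Proposition 1]). *If $\lambda<0$, the hyperplane with apex $a$ and configuration $(I^+,I^-)$ separates $\mathcal V^+$ and $\mathcal V^-$ with margin $-\lambda$. If moreover $T^\pm=P_{X^\pm}$ for nonempty sets of points $X^\pm$, then the margin is exact on both sides:*

$$\inf_{x\in X^+}d_H(\mathcal S^-,x)=\inf_{x\in X^-}d_H(\mathcal S^+,x)=-\lambda .$$

*Proof.* By symmetry, it suffices to treat the positive class. For $i\notin I^+$ we have $T^+(a)_i=\lambda+a_i$, so Lemma 1 gives

$$(a-\hat v)_i\ge-\lambda>0\qquad\text{for all }v\in\mathcal V^+,\ i\notin I^+. \tag{3.1}$$

Thus $\hat v$ can equal $a$ only on $I^+$, which is condition (1). Taking $i\in I^-$ gives condition (2).

For projections, $T^+(a)=\sup_{x\in X^+}\hat x$, so the infimum of the left side of (3.1) over $X^+$ is $-\lambda$ for every $i\in I^-$. The set $I^-$ is nonempty, by condition (1) for $X^-$. $\square$

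The operators in the exactness statement of [2] correspond to $X^\pm=\mathcal V^\pm$. For finite clouds $X^\pm$, the sets $\mathcal V^\pm$ contain their spans, and the infima are attained at data points.

The separability criterion that [2] quotes from [3] also follows, whenever an eigenpair exists. If $\lambda<0$, the classes $\mathcal V^\pm$ are disjoint by Proposition 3. If $\lambda\ge0$, both contain $a$.

*Remark 4.* The finiteness of $a$ is implicit in [2], where the classifier is defined through $x-a$. It cannot be dropped. Take $T^+(x)=(x_1-1,x_2)$ and $T^-(x)=(x_1,x_2-2)$. Then $\rho(T)=-1$, and the only corresponding eigenvector is $(0,-\infty)$, up to a constant. It gives $I^+=\emptyset$, although $\mathcal V^+$ is nonempty.

**3.2. Overlapping classes.** A point $x\notin\mathcal H_a$ lies in a single sector $i$, and we then say that it lies in *open sector* $i$. Its distance to $\mathcal H_a$ is the gap

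$$(x-a)_i-\max_{j\ne i}(x-a)_j>0 .$$

Indeed, a move of length $r$ changes this gap by at most $r$, while lowering $x_i$ by the gap puts $x$ on $\mathcal H_a$. The latter move is the *projection* of $x$ onto $\mathcal H_a$.

**Proposition 5** ([2, Proposition 4]). *Let $T^\pm$ be diagonal-free Shapley operators, let $X^\pm\subset\mathcal S(T^\pm)$ be finite, and let $(a,\lambda)$ be an eigenpair of $\min(T^+,T^-)$ with $\lambda\ge0$. Project onto $\mathcal H_a$ every data point at distance at most $\lambda$ from it. Then the spans of the two new clouds meet only inside $\mathcal H_a$. In particular, their intersection has empty interior.*

*Proof.* Fix $i$, and assume by symmetry that $T^+(a)_i=\lambda+a_i$. Suppose that some $x\in X^+$ lies in open sector $i$ with a gap larger than $\lambda$. After adding a constant to $x$, we have $x_i>\lambda+a_i$ and $x_j\le a_j$ for all $j\ne i$. As $T^+$ is diagonal-free, $x_i\le T^+(x)_i\le T^+(a)_i=\lambda+a_i$, a contradiction.

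Hence all points of $X^+$ in open sector $i$ are projected, and every point $w$ of the new positive cloud satisfies

$$(w-a)_i\le\max_{j\ne i}(w-a)_j .$$

This inequality is preserved by adding constants and taking maxima, so it holds on the span. The intersection of the two spans therefore avoids open sector $i$. As $i$ was arbitrary, the intersection lies in $\mathcal H_a$, whose finite points are covered by finitely many ordinary hyperplanes. $\square$

The stability property used here is the tropical convexity of half-spaces, cf. [8, Proposition 2.17]. For finite nonempty clouds in $\mathbb R^d$, one may take $T^\pm=P^{\mathrm{DF}}_{X^\pm}$.

*Remark 6.* Diagonal-freeness is also assumed in the proof in [2]. That proof moves the points at distance at most $\lambda$, as we do, although the statement says "less than". The strict version fails for $X^+=X^-=\{(1,0),(0,1)\}$ and $T^\pm=P^{\mathrm{DF}}_{X^\pm}$. Here $a=0$, $\lambda=1$, and both points are at distance exactly $1$, so nothing would move.

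## 4. Multiclass classification

Let $T^1,\dots,T^n$ be Shapley operators, with $n\ge2$. Following [2], let $T(x)_i$ be the second largest of the numbers $T^k(x)_i$, counted with multiplicity. For $n=2$, this is the operator of Section 3. Given an eigenpair $(a,\lambda)$ of $T$, set

$$I^k:=\{i:\ T^k(a)_i>\lambda+a_i\}.$$

These sets are disjoint, because at most one number in a list exceeds the second largest.

**Proposition 7** ([2, Proposition 5]). *If $\lambda<0$, the hyperplane with apex $a$ and configuration $(I^k)$ separates the classes $\mathcal S(T^k)$ with margin $-\lambda$.*

*Proof.* For $v\in\mathcal S(T^k)$ and $i\notin I^k$, Lemma 1 gives $\hat v_i\le T^k(a)_i\le\lambda+a_i$. Conditions (1) and (2) follow as they did from (3.1). $\square$

For projections, no other choice of apex and configuration does better.

**Proposition 8.** *Let $T^k=P_{X^k}$ for nonempty sets of points $X^k$, and let $(a,\lambda)$ be an eigenpair of $T$. If a tropical hyperplane separates $X^1,\dots,X^n$ with margin $\nu$, then $\nu\le-\lambda$.*

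*Proof.* Let $b$ be its apex and $(J^k)$ its configuration. Hats still refer to $a$. Choose $i$ maximizing $(a-b)_i$ over $\bigcup_kJ^k$. At least two classes $k$ satisfy $T^k(a)_i\ge\lambda+a_i$, so we may choose one with $i\notin J^k$.

For $x\in X^k$, condition (1) provides $j\in J^k$ at which $x-b$ is maximal. By condition (2), the bound $\hat x\le a$ and the choice of $i$,

$$(\hat x-b)_i\le(\hat x-b)_j-\nu\le(a-b)_j-\nu\le(a-b)_i-\nu .$$

Taking the supremum over $x\in X^k$ gives $\lambda+a_i\le T^k(a)_i\le a_i-\nu$. $\square$

*Remark 9.* Proposition 5 of [2] also allows $\rho(T)=0$. Condition (2) is then automatic, but condition (1) can fail. For the projections associated with $X^1=X^2=\{0\}$, the eigenpair $(0,0)$ gives $I^1=I^2=\emptyset$.

**Conclusion.** Consider finite nonempty clouds in $\mathbb R^d$, and build $T$ from their projections. By Lemma 2 and Propositions 7 and 8, they can be separated with a positive margin if and only if $\rho(T)<0$. In that case the largest margin is $-\rho(T)$, and every finite eigenvector is an optimal apex.

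## 5. Tropical polynomial classifiers

For an integer $s\ge1$, let $\mathcal A_s:=\{\alpha\in\mathbb N^d:\ \sum_i\alpha_i=s\}$. The Veronese map sends $x\in\mathbb R^d$ to $\operatorname{ver}(x):=(\langle\alpha,x\rangle)_{\alpha\in\mathcal A_s}$. Each $\langle\alpha,x\rangle$ lies between $s\min x$ and $s\max x$, and both bounds are attained at vectors $\alpha$ with a single nonzero entry. Hence

$$\|\operatorname{ver}(x)\|_H=s\,\|x\|_H . \tag{5.1}$$

This equality replaces the two-sided estimate of [2, Section 5 and Appendix A].

**Proposition 10** ([2, Proposition 7]). *Let $X^1,\dots,X^n\subset\mathbb R^d$ be nonempty, and build $T$ from the projections associated with the sets $\operatorname{ver}(X^k)$. Let $(a,\lambda)$ be an eigenpair with $\lambda<0$ and configuration $(I^k)$. Let $R^k$ be the set of $y\in\mathbb R^d$ at which the tropical polynomial $\max_\alpha(\langle\alpha,y\rangle-a_\alpha)$ has a maximal monomial in $I^k$. Then every $x\in X^k$ lies in $R^k$, at distance at least $-\lambda/s$ from each $R^\ell$ with $\ell\ne k$.*

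*Proof.* Let $y\in R^\ell$, with maximal monomial $\beta\in I^\ell$. By Proposition 7, some $\alpha\in I^k$ is maximal at $x$ and exceeds the monomial $\beta$ there by at least $-\lambda$. At $y$, it does not exceed it. Subtracting and using (5.1), we get $-\lambda\le\langle\alpha-\beta,x-y\rangle\le s\|x-y\|_H$. $\square$

## 6. Concluding remarks

Given a finite eigenvector, the margin and overlap guarantees of [2] rest only on monotonicity and translation invariance. Mean payoff games remain the natural tool for computing that vector. An approximation is enough to certify a margin, because the proof of Proposition 7 uses only $T(a)\le\lambda+a$. Any $a\in\mathbb R^d$ with $\lambda:=\max(T(a)-a)<0$ therefore gives a separating hyperplane with margin $-\lambda$.

## Appendix A. Existence of a finite eigenvector

We prove Lemma 2(ii) by the standard vanishing discount method, whose contraction step goes back to Shapley [9]. Let $D$ be the largest value of $\|x\|_H$ over the data, and let $T$ be the second largest of the $T^k$. For $y\in\mathbb R^d$ and $i\ne j$, the bounds

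$$\min y-D\le T(y)_i\le y_j+D$$

hold for each $T^k$ by its definition, and hence for $T$.

Since $y\le z+c$ implies $T(y)\le T(z)+c$, the map $T$ is nonexpansive in the supremum norm. For $0<t<1$, the contraction $y\mapsto T(ty)$ thus has a fixed point $y\in\mathbb R^d$. Let $y_j$ be its smallest coordinate. The bounds above give

$$ty_j-D\le y_j\le y_i\le ty_j+D\qquad\text{for all } i\ne j .$$

Hence $a_t:=y-y_j$ lies in $[0,2D]^d$, and all coordinates of $T(ta_t)-a_t$ equal $(1-t)y_j$. If $a$ is a limit point of $a_t$ as $t\to1$, then $T(a)-a$ is a constant vector by continuity. $\square$
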